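# Tune from the Back: A Tight Prophet Inequality for Early-Exit Thresholds with Recall

Claude

*Autonomous unpublished manuscript*

## Abstract

The thresholds of an early-exit model are often tuned one at a time. This is regarded as a heuristic, because each threshold changes the inputs that the others see. The known alternative is dynamic programming on a Markov model of the exit losses.

We ask what one-at-a-time tuning guarantees when earlier predictions can be recalled. A single pass from the last exit to the first is online optimal for Markovian losses. Under *arbitrary* correlation, we prove that its worst-case ratio to the offline optimum is exactly

$$\Gamma=2.1498\ldots,$$

a constant defined by two explicit equations. The guarantee holds for any depth, latencies and quantization of the losses. The ratio becomes unbounded if recall is removed, if any other tuning order is used, or if the recorded traces are replaced by the Markov chain fitted to their losses.

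## 1 Introduction

An early-exit (EE) model produces a prediction at each of several depths, and an exit policy decides when to stop computing. Yang, Zhang, Morgenstern and Xu [YZMX25a] study policies with *recall*, which return the best prediction seen so far. For Markovian losses, they show that it is optimal to stop when the smallest observed loss falls below a threshold that depends on the latest loss. They contrast their dynamic program with sequential threshold tuning, which they describe as having no guarantee because the thresholds interact.

The Markov assumption is fragile. Hidden activations form a Markov chain, but their scalar losses need not, and quantization can destroy the property even when it holds. We show that the fitted dynamic program can then be arbitrarily bad (§3).

This leads us back to sequential tuning: *with recall, how much does it cost to ignore the interaction between thresholds?* We consider the simplest procedure. It tunes each exit once, starting from the deepest, and uses all traces at every step, including those that earlier exits will eventually intercept. Its thresholds are thus fitted to the wrong input distributions, and the mismatch can be arbitrarily large. Nevertheless it loses only a constant factor (§4), which we determine exactly (§5).

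Earlier work is discussed in Appendix A, and the proofs are in Appendices B–D.

### 1.1 Contributions

- **A Prophet Inequality for Tuning.** Backward tuning with recall costs at most $\Gamma$ times the offline optimum, for every joint law of the losses. The thresholds may depend on any observed signal, or on none.
- **A Matching Lower Bound.** The constant $\Gamma$ is exact for the adaptive thresholds of [YZMX25a], even with equal latency per exit.
- **Necessity of the Ingredients.** Recall, the backward order and the recorded traces each matter. In particular, the backward order is the only one-pass order with a bounded ratio.
- **Exact Ratio for a Full Table.** Tuning an if-stop matrix indexed by the *previous* minimum and the current loss has ratio exactly $2$.

## 2 Problem Formulation

### 2.1 Exit Policies under Arbitrary Correlation

**Notations.** There are $n$ exits. A *trace* $(R_1,\dots,R_n)$ lists their nonnegative losses on one input. Its law has finite support and is otherwise arbitrary. Reaching exit $i$ costs $t_i$, the weighted cumulative latency, with $0\le t_1\le\dots\le t_n$. The *held loss* and the cost of stopping at exit $i$ are

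$$X_i=\min_{j\le i}R_j,\qquad Y_i=t_i+X_i .$$

At exit $i$ the policy also sees a finitely valued signal $Z_i$. A *threshold policy* stops at the first $i$ with $X_i\le\sigma_i(Z_i)$, or at $n$. Thresholds may be $\pm\infty$. The choice $Z_i=R_i$ gives the *adaptive thresholds* of [YZMX25a]. A constant signal gives one threshold per exit, approximately the form found in their VGG experiments.

**Definition 2.1 (Ratio).** *The offline optimum is $\mathrm{OPT}=\mathbb E[\min_iY_i]$. The ratio of a tuning procedure is the supremum, over instances, of the expected cost of its policy divided by $\mathrm{OPT}$.*

Section 4.1 of [YZMX25a] suggests that $\mathrm{OPT}$ is inapproximable even with recall. It is in fact approximable: a randomized ski-rental rule achieves $e/(e-1)$ [CGT+20]. That rule ignores the distribution and is not optimal on Markovian losses. Our question concerns the policy that tuning produces.

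### 2.2 Backward Tuning

In *one-pass tuning*, all early exits start disabled. We visit them in a fixed order and set each threshold to minimize the end-to-end cost, keeping the others fixed. For the order $n-1,\dots,1$, this is the following algorithm.

> **Algorithm 1: Backward Tuning**
>
> 1. On every trace, set $L_n\leftarrow Y_n$.
> 2. For $i=n-1,\dots,1$, choose the function $\sigma_i$ to minimize $\mathbb E[L_i]$, where
> $$L_i=\begin{cases}Y_i&\text{if }X_i\le\sigma_i(Z_i),\\ L_{i+1}&\text{otherwise.}\end{cases}$$
> 3. Return $\sigma_1,\dots,\sigma_{n-1}$.

Ties are broken arbitrarily, and the resulting policy costs $\mathbb E[L_1]$. On $T$ recorded traces, sorting implements the algorithm in time $O(nT\log T)$. Our statements concern the law on which tuning is performed, whether a population law or an empirical one. We do not study sampling error.

## 3 On Procedures with No Guarantee

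The *Markov fit* computes the transition matrices $\Pr(R_{i+1}\mid R_i)$ and runs the optimal with-recall policy for the chain they define.

**Proposition 3.1 (Three Unbounded Ratios).** *Each of the following has unbounded ratio, even against the online optimum:*

1. *the Markov fit, already with three exits and two loss values;*
2. *backward tuning without recall, on the same instances;*
3. *one-pass tuning with recall, in any order other than $n-1,\dots,1$.*

*The instances in item 1 can be obtained by rounding Markovian losses by an arbitrarily small amount.*

See Appendix B for the proof.

## 4 On Backward Tuning with Recall

### 4.1 Comparing Against Both Benchmarks

**Definition 4.1 (The Constant).** *Write $\Lambda=\ln(1+1/q)$ and $\ell=\ln((q+1)/p)$. Let $p\approx0.4910$ and $q\approx1.5130$ solve*

$$p+\frac1p=q+2\Lambda,\qquad (p+q)\ell+2pq\Lambda=2q+1, \tag{1}$$

*and set*

$$\Gamma=\frac{(1+p)(1+q)}{1+pq}=2.1498\ldots$$

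**Theorem 4.2 (Guarantees of Backward Tuning).** *For every joint law of losses and signals, Algorithm 1 satisfies*

$$\mathbb E[L_1]\le\Gamma\cdot\mathrm{OPT}.$$

*If the losses are Markovian and $Z_i=R_i$, its policy is online optimal.*

Further tuning passes cannot increase the cost, so they preserve both guarantees.

### 4.2 From Local Optimality to a Global Bound

The proof of the bound uses only that raising or lowering a tuned threshold cannot help.

**Lemma 4.3 (Monotone Tests).** *Let $\alpha\ge0$ be nondecreasing and $\beta\ge0$ nonincreasing. For every $i<n$,*

$$\mathbb E[\alpha(X_i)(L_{i+1}-L_i)]\ge0,\qquad \mathbb E[\beta(X_i)(Y_i-L_i)]\ge0 .$$

We add a suitable combination of these inequalities to $\mathbb E[L_1]$ and bound the result *on each trace separately*. This removes the distribution from the problem. What remains is a deterministic game in which time increases and, thanks to recall, the held loss decreases. Appendix C solves this game.

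## 5 Worst-Case Workloads

### 5.1 Tightness for Adaptive Thresholds

**Theorem 5.1 (Exact Ratio).** *With $Z_i=R_i$, the ratio of Algorithm 1 is exactly $\Gamma$. This remains true when every exit adds the same latency, and under every tie-breaking rule.*

The construction has two kinds of inputs. *Fast* inputs suddenly reach a moderate loss and then improve rapidly. *Slow* inputs hold a fixed loss for a long time.

The final policy stops every slow input at exit 1. During tuning, however, slow inputs are still present at deep exits. They hide the progress of the fast inputs, which are therefore stopped too early. This effect alone gives a ratio of $2$. The remaining $0.1498$ comes from slow inputs that eventually improve, and thereby persuade the tuner to keep other slow inputs waiting.

### 5.2 The Full If-Stop Matrix

The if-stop matrix of [YZMX25a] is indexed by $(X_i,R_i)$, so its cells with $X_i>R_i$ are never used. Index it instead by $(X_{i-1},R_i)$, with $X_0=\infty$. *Full-matrix tuning* is Algorithm 1 with the stop decision optimized separately in each cell.

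**Theorem 5.2 (Full-Matrix Tuning).** *Full-matrix tuning is online optimal on Markovian losses and has ratio exactly $2$. Algorithm 1 with one threshold per exit has ratio in $[2,\Gamma]$.*

Both theorems are proved in Appendix D.

## 6 Conclusions

With recall, ignoring the interaction between exit thresholds costs a factor of exactly $\Gamma$ in the worst case, provided that they are tuned from the back. The same procedure recovers the optimal policy when the Markov assumption holds, and it estimates no transition matrix. The exact ratio for one threshold per exit remains open within $[2,\Gamma]$.

# Appendix

## A Related Work

**Early Exit with Recall.** The model and the optimality of adaptive thresholds for Markovian losses are from [YZMX25a], with extensions to trees and skipping in [YZMX25b]. The Markovian half of Theorem 4.2 is a short consequence of their structural result. The exact ratio under arbitrary correlation is our contribution.

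**Pandora's Box and Prophet Inequalities.** Chawla et al. [CGT+20, Lemma 3.1] obtain their $e/(e-1)$ rule by extending randomized ski rental [KMMO94]. Its worst-case constant is smaller than $\Gamma$, and one can always deploy the better of that rule and a tuned policy. This gives no bound on the tuned policy itself.

The closest result in spirit is [GT23]. It shows that a version of Weitzman's rule, which is optimal for independent boxes, remains a constant approximation under correlation. There the order of inspection is free, and the benchmark is the best policy with a fixed order. The recent prophet inequalities of [CFJ+26, LW26] concern selection without recall under distributional restrictions.

**Backward Policy Search.** Algorithm 1 is not new. It is Andersen's threshold search [And00], a relative of the Longstaff–Schwartz method [LS01] and of policy search by dynamic programming [BKNS03]. The general guarantees we know for these methods involve an approximation error [Egl05] or a mismatch between training and target distributions [BKNS03]. Theorem 4.2 involves neither. The upper bound in Theorem 5.2 combines the telescoping argument of [BKNS03] with deterministic ski rental. Our use of multipliers for local optimality conditions follows the factor-revealing approach of [JMM+03].

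## B Details for Procedures with No Guarantee

*Proof of Proposition 3.1.* Let $\delta<1/2$, $t_1=t_2=0$ and $t_3=2\delta$. The trace is $(0,1,1)$ with probability $1-\delta$ and $(1,1,0)$ otherwise. Stopping at the first zero is online, needs no recall, and costs $\mathrm{OPT}=2\delta^2$.

We have $\Pr(R_3=0\mid R_2=1)=\delta$. At exit 2, both the Markov fit and no-recall tuning therefore see an expected improvement of at most $\delta$ at a price of $2\delta$. Neither uses exit 3, so each costs at least $\delta$. Perturbing $R_2$ on the rare trace makes the losses Markovian, and rounding undoes the perturbation.

For item 3, some exit $i$ is tuned before exit $i+1\le n-1$. Take a single trace with loss $3$ before exit $i$, loss $1$ at $i$, and loss $0$ afterwards. Let $t_j=\delta$ for $j\le i+1$ and $t_j=2$ otherwise. No exit before $i$ is ever set to stop. When $i$ is tuned, continuing costs $2$, so it stops. The final cost is $1+\delta$, whereas $\mathrm{OPT}=\delta$. □

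## C Details for Backward Tuning

### C.1 Local Optimality

*Proof of Lemma 4.3.* Replacing $\sigma_i$ by $\min(\sigma_i,\theta)$ adds $\mathbf 1\{X_i>\theta\}(L_{i+1}-L_i)$ to $L_i$. Replacing it by $\max(\sigma_i,\theta)$ adds $\mathbf 1\{X_i\le\theta\}(Y_i-L_i)$. Both changes have nonnegative mean. On a finite support, $\alpha$ and $\beta$ are nonnegative combinations of the respective indicators. □

### C.2 The Multiplier

For $q\in[1.5,1.52]$, the first equation of (1) has a root $p\in[0.489,0.493]$ that is continuous in $q$. The left side minus the right side of the second equation is about $-0.0087$ at $q=1.5$ and $0.0047$ at $q=1.52$. So (1) has a solution in this range, and we fix one. Put

$$\kappa=\Big(\ell-\frac1{q+1}\Big)^{-1}\in[0.80,0.82],$$

$$a(u)=\begin{cases}1,&u\le p,\\ 1-\kappa\ln(u/p),&p\le u\le q,\\ \kappa\big[\ln(1+1/u)-\frac1{1+u}\big],&u\ge q.\end{cases}$$

The function $a$ is continuous and decreases to $0$. Its negative derivative is $\kappa/u$ on $(p,q)$ and $\kappa/(u(1+u)^2)$ on $(q,\infty)$. Also $a(q)<0.1$.

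Let $U$ satisfy $\Pr(U>u)=a(u)$, and define

$$B(t,x)=\mathbb E(Ux-t)_+=\int_t^\infty a(s/x)\,ds .$$

This function is nondecreasing and convex in $x$, with $B(t,0)=0$.

**Lemma C.1 (Properties of the Multiplier).**

1. $\mathbb E[U]=\mathbb E[1/U]=\Gamma-1$.
2. *Let $px\le t\le t'$ and $w_s=a(t/x)-\kappa\ln(s/t)$. Then*
$$\int_t^{t'}w_s\,ds+\max\{-w_{t'}x,\ B(t',x)\}\le B(t,x).$$

*Proof.* Integration gives

$$\mathbb E[U]=\kappa\Big(q-p+\frac1{q+1}\Big),\qquad \mathbb E[1/U]=\kappa\Big(\frac1p+\frac1{q+1}-2\Lambda\Big).$$

These agree by the first equation of (1). Eliminating $\Lambda$ from (1) gives $(p+q)\ell=q+1+pq(q-p)$. Equivalently,

$$\frac{p+q}{\kappa}=(1+pq)\Big(q-p+\frac1{q+1}\Big).$$

Hence $\mathbb E[U]=(p+q)/(1+pq)=\Gamma-1$.

For item 2, scale to $x=1$. Since $-a'(s)\le\kappa/s$, we have $w_s\le a(s)$. This handles the second term of the maximum.

For the first term, the derivative of $\int_t^{t'}w_s\,ds-w_{t'}$ in $t'$ is $w_{t'}+\kappa/t'$. It is decreasing and vanishes at $t'=\max(t,q)+1$. If $t\ge q$, the maximum value is therefore

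$$\kappa\int_t^{t+1}\ln\frac{t+1}{s}\,ds=\kappa\big[1-t\ln(1+1/t)\big]=B(t,1).$$

If $t<q$, then $w_s=a(s)$ on $[t,q]$, so the maximum value is $\int_t^qa+B(q,1)=B(t,1)$. □

### C.3 A Deterministic Game

A state is a triple $(t,x,w)$ with $t,x>0$. A play starts with $w=1$ and score $F=t+x$. It consists of finitely many moves of three kinds.

- **Wait.** Time $t$ increases and $dF=w\,dt$. Meanwhile $dw=-\kappa\,dt/t$ if $t\ge px$, and $dw=0$ otherwise.
- **Drop.** The value $x$ decreases by some amount $\delta$, and $F$ changes by $-w\delta$.
- **Reset.** The weight $w$ is set to $a(t/x)$.

The weight may become negative.

**Lemma C.2 (Score Bound).** *The final score is at most $\Gamma(t+x)$ for every state $(t,x,w)$ visited by the play.*

*Proof.* The ratio $u=t/x$ never decreases, and $w\le1$ throughout. While $u\le q$, the difference $w-a(u)$ is unchanged by waiting, does not decrease in a drop, and becomes zero in a reset. Hence

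$$w\ge a(u)\quad\text{whenever }u\le q. \tag{2}$$

In particular, $w=1$ while $u\le p$. We add a reset at the end of the play. If $u$ passes through $p$, we add another at that moment, splitting a move if necessary. Neither affects the score.

**Step 1: the score so far.** Define the continuous nondecreasing function $y$ on $(-\infty,1]$ by $y(a(u))=1/u$ for $u\ge p$, and $y(v)=0$ for $v\le0$. Put

$$\pi(w)=1+\int_w^1y(v)\,dv .$$

Then $1\le\pi(w)\le\pi(0)=1+\mathbb E[1/U]=\Gamma$. We claim that throughout the play,

$$F-wx\le t\,\pi(w). \tag{3}$$

Equality holds initially, and a drop changes neither side. A reset preserves (3), because $v\mapsto vx+t\pi(v)$ has derivative $x-ty(v)$ and is maximized over $v\le1$ at $v=a(t/x)$.

During a wait with $u<p$, both sides grow at rate $1$. During a wait with $u\ge p$, the left side grows at rate $w+\kappa/u$ and the right side at rate $\pi(w)+\kappa y(w)$. If $w\ge a(u)$, then $y(w)\ge1/u$ and $\pi(w)\ge1\ge w$. Otherwise $u>q$ by (2), and

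$$w+\kappa/u\le a(q)+\kappa/q<1\le\pi(w).$$

This proves (3).

**Step 2: the remaining gain.** With $w_s=w-\kappa\ln(s/t)$, define for $x\ge0$

$$\Psi(t,x,w)=wx+\sup_{t'\ge t}\Big[\int_t^{t'}w_s\,ds+\max\{-w_{t'}x,\ B(t',x)\}\Big].$$

We claim two bounds on the remaining increase of the score:

- it is at most $B(t,x)$ from a state with $w=a(t/x)$;
- it is at most $\Psi(t,x,w)-wx$ from a state with $t\ge px$.

Use backward induction over the resets. Suppose the next reset occurs at $(t',x')$. The gain after it is at most $B(t',x')$, which for the last reset holds because $B\ge0$.

If $t<px$, then $w=a(u)=1$ until that reset. Thus $F+B$ is constant during waits and does not increase during drops, which gives the first bound.

If $t\ge px$, the weight follows $w_s$ until the reset, whatever drops occur. Since $w_s\ge w_{t'}$, the remaining gain is at most

$$\int_t^{t'}w_s\,ds-w_{t'}(x-x')+B(t',x').$$

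This is convex in $x'\in[0,x]$, so it is largest at an endpoint. That gives the second bound, and Lemma C.1(2) then gives the first.

**Step 3: combining the bounds.** If $t<px$, the final score is at most $t+x+B(t,x)\le t+\Gamma x$. If $t\ge px$, it suffices by Steps 1 and 2 to prove

$$t\pi(w)+\Psi(t,x,w)\le\Gamma(t+x). \tag{4}$$

The function $\Psi$ is nondecreasing in $w$ and convex in $x$. If $w\le a(t/x)$, Lemma C.1 gives

$$\Psi(t,x,w)\le a(t/x)\,x+B(t,x)\le\Gamma x,$$

and (4) follows from $\pi\le\Gamma$.

Otherwise $w\in(0,1]$ and $0<x<ty(w)$. The previous case proves (4) at the endpoint $x=ty(w)$. By convexity, only the endpoint $x=0$ remains. There $\Psi(t,0,w)=t\int_0^w(e^{v/\kappa}-1)\,dv$, so (4) reads

$$\int_0^w\big(y(v)+1-e^{v/\kappa}\big)\,dv\ge0. \tag{5}$$

For $0<v\le a(q)$, the formula for $a$ gives $v\le\kappa\ln(1+y(v))$, so the integrand is nonnegative. For $v\ge a(q)$ we have $y(v)=e^{(v-1)/\kappa}/p$, so the integrand is monotone. It therefore changes sign at most once, from positive to negative, and it is enough to check (5) at $w=1$.

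There the integral equals $\Gamma-\kappa(e^{1/\kappa}-1)$. Since $\kappa\ge0.8$,

$$\kappa(e^{1/\kappa}-1)\le0.8\,(e^{1.25}-1)<2<\Gamma. \qquad\square$$

### C.4 Proof of Theorem 4.2

**Arbitrary correlation.** Adding a small constant to every $t_i$ and every $X_i$, with the signals unchanged, does not affect the tuning decisions. By taking a limit, we may assume that all these quantities are positive. Set

$$\alpha_i=a(t_{i+1}/X_i),\qquad \beta_i=\kappa\int_{t_i}^{t_{i+1}}\mathbf 1\{s\ge pX_i\}\frac{ds}{s}.$$

These are nonnegative, and are respectively nondecreasing and nonincreasing in $X_i$. By Lemma 4.3, $\mathbb E[L_1]\le\mathbb E[H]$, where

$$H=L_1+\sum_{i<n}\big[\alpha_i(L_{i+1}-L_i)+\beta_i(Y_i-L_i)\big].$$

Fix a trace and its signals. Call $i$ *active* if $X_i\le\sigma_i(Z_i)$. Let $w_0=1$. Put $w_i=\alpha_i$ if $i$ is active, and $w_i=w_{i-1}-\beta_i$ otherwise. In both cases the $i$-th summand of $H$ equals

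$$w_i(Y_{i+1}-Y_i)+w_i(L_{i+1}-Y_{i+1})-w_{i-1}(L_i-Y_i).$$

Summing, and using $L_n=Y_n$, gives

$$H=Y_1+\sum_{i<n}w_i(Y_{i+1}-Y_i).$$

Now play the game from $(t_1,X_1,1)$. For each $i<n$, wait from $t_i$ to $t_{i+1}$ and then drop to $X_{i+1}$. If $i$ is active, also reset at every point of a fine subdivision of $[t_i,t_{i+1}]$, including its endpoints.

The weight at the drop is exactly $w_i$. During the wait it is at least $w_i-o(1)$ as the mesh tends to zero. The final score is therefore at least $H-o(1)$. The play visits every $(t_i,X_i)$, so Lemma C.2 gives $H\le\Gamma\min_iY_i$. Taking expectations proves the bound.

**Markovian losses.** Let $\Phi_n(x,r)=t_n+x$ and

$$\Phi_i(x,r)=\min\big\{t_i+x,\ \mathbb E[\Phi_{i+1}(\min(x,R_{i+1}),R_{i+1})\mid R_i=r]\big\}.$$

This is the optimal cost from exit $i$. As in [YZMX25a], each $\Phi_i$ is 1-Lipschitz in $x$, so for each $r$ a threshold on $x$ attains the minimum.

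Suppose $\mathbb E[L_{i+1}\mid R_1,\dots,R_{i+1}]=\Phi_{i+1}(X_{i+1},R_{i+1})$. Then every choice of $\sigma_i$ gives $\mathbb E[L_i\mid R_1,\dots,R_i]\ge\Phi_i(X_i,R_i)$, and some choice gives equality. Hence every minimizer gives equality, and backward induction finishes the proof. □

## D Details for the Worst-Case Workloads

### D.1 Proof of Theorem 5.1

Only the lower bound remains.

**Two distributions.** Let $\xi$ and $V$ be positive random variables with

$$\Pr(\xi>u)=\min\Big\{1,\frac pu,\frac{pq}{u^2}\Big\},\qquad \nu(u):=\Pr(V\le u)=\begin{cases}u^2/(pq),&u<p,\\1,&u\ge p.\end{cases}$$

Then $\mathbb E[1/V]=1/p+1/q$. If $f$ is the right-continuous density of $\xi$, then

$$\Pr(\xi>u)+(q-u)_+f(u)=\frac{pq\,\nu(u)}{u^2}. \tag{6}$$

Put $\zeta=1+\max(\xi,q)$ and

$$g(u)=\mathbb E\big[(1+u-\zeta)\mathbf 1\{\xi<u<\zeta\}\big].$$

This function is nonpositive for $u<q$, negative on $(p,q)$, and nonnegative for $u>q$. Moreover,

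$$\int_0^\infty g(u)\frac{du}{u}=\mathbb E\Big[\zeta-\xi-(\zeta-1)\ln\frac\zeta\xi\Big]=0. \tag{7}$$

Indeed, the event $\xi<q$ contributes $2q+1-(p+q)\ell+p(2\Lambda-2-1/q)$. Its complement contributes $p(1/q+2-2(q+1)\Lambda)$. The sum vanishes by (1).

To create slack, fix a small $\varepsilon>0$. With probability $\varepsilon$, replace $\xi$ by $\max(\xi,q)$; we call such a draw *delayed*. This removes an $\varepsilon$ fraction of the negative part of $g$ and leaves its positive part unchanged. Next, truncate $\xi$ at $M$, and define $\zeta$ from the truncated value. By (7), for all large $M$ the resulting function $\tilde g$ satisfies

$$\int_v^\infty\tilde g(u)\frac{du}{u}\ \ge\ \int_0^\infty\tilde g(u)\frac{du}{u}\ >\ 0\qquad(0<v\le q). \tag{8}$$

**The instance.** Fix $N>M^4$. Let $\delta$ be the reciprocal of a large integer, $h=\delta^2$ and $t_i=ih$. The last exit is the first one after time $(M+2)N$. A *level* is a multiple of $\delta$ in $[1,N]$. Two further distinct loss values, GO and HALT, both exceed $N+t_n$.

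We give the traces unnormalized weights.

- **Slow inputs.** Each level $x$ has total weight $\delta/x^2$. Draw $\xi$ with the modifications above, except that every draw is delayed when $x<M^2$. The trace shows $x$ at exit 1, then HALT while $t\le\xi x$, then GO. From the last exit with $t\le\zeta x$ onward, it shows $0$.
- **Fast inputs.** Each exit time $d\in[M^3,N/M]$ has total weight $(1-2\varepsilon)pq\,h/d^2$. Draw $V$. The trace shows GO before time $d$. At time $d$ it shows $d\min(1/V,M)$, rounded down to a level. It then alternates between HALT and the next lower level. After reaching a level at most $2d/M$, it shows HALT forever.

There are finitely many distinct traces. Each fast descent lasts $O(h/\delta)=o(1)$. Here and below, asymptotic terms refer to $\delta\to0$ with $\varepsilon,M,N$ fixed, and are uniform over exits and levels.

**The tuned policy.** We show by backward induction that every $L_i$ is the cost, from exit $i$, of the rule *stop unless the current loss is GO*. Assume this for $L_{i+1}$, write $t=t_i$, and consider each value of $R_i$.

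*Case 1: $R_i$ is a level or $0$.* Every such input would stop at the next exit with the same held loss. Stopping now is strictly better.

*Case 2: $R_i=\mathrm{HALT}$.* Fix a held loss $x$ and put $u=t/x$. We sum the benefit of stopping, $L_{i+1}-Y_i$, over the inputs holding $x$.

For a slow input, the benefit is $h$ if it shows HALT again. Otherwise it is nonnegative and at least $(q-u)_+x-h$; here we use that $x$ is a multiple of $h$. A fast input that has finished its descent has benefit $h$. The only negative terms come from fast inputs about to drop from $x$, and each is at least $-\delta$.

Suppose there is such a fast input. Then $x>M^2$ and $1/M\le u<M$. By (6), the undelayed slow inputs contribute at least

$$(1-\varepsilon-o(1))\,\frac{\delta}{x^2}\cdot h\,\frac{pq\,\nu(u)}{u^2}=(1-\varepsilon-o(1))\,\frac{\delta h\,pq\,\nu(u)}{t^2}.$$

For a fixed value of $V$, a fast input with a later arrival time starts no lower, so it reaches $x$ strictly later. Thus at most one arrival time $d$ is about to drop from $x$ at time $t$. It satisfies $d=t-o(1)$ and $V\le d/x\le u$. The negative terms therefore have total magnitude at most

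$$(1-2\varepsilon+o(1))\,\frac{\delta h\,pq\,\nu(u)}{t^2}.$$

So every level that contains a negative term has a strictly positive total, and stopping all inputs is optimal. Any other optimal threshold differs only on inputs with $L_{i+1}=Y_i$, and gives the same $L_i$.

*Case 3: $R_i=\mathrm{GO}$.* We show that the benefit of continuing, $Y_i-L_{i+1}$, has a positive total over every nonempty set $\{R_i=\mathrm{GO},\,X_i\le\theta\}$.

Fast inputs hold the loss GO and have positive benefit, so we may take $\theta\le N$. A slow input of level $x$ has benefit at least $x+t-\zeta x$. This is positive unless $\xi<t/x\le q$.

Suppose the set contains such an exception. Then $x\ge M^2$, so $t>pM^2\ge M+1$, and also $t/\theta\le q$. The function $\tilde g$ vanishes beyond $M+1$, and all levels between $t/(M+1)$ and $\theta$ are present. Delaying every draw at the low levels only removes nonpositive terms. Since $\tilde g$ is bounded and piecewise continuous, the total benefit is at least

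$$\sum_{\text{levels }x\le\theta}\frac{\delta}{x^2}\,x\,\tilde g(t/x)-o(1)=\int_{t/\theta}^\infty\tilde g(u)\frac{du}{u}-o(1).$$

This is positive by (8). Thus no input stops, which completes the induction.

**The ratio.** A slow input stops at exit 1 and pays $x+h$, which also bounds its offline cost. These costs total $\ln N+o(1)$.

A fast input stops at time $d$ and pays $d(1+\min(1/V,M))-o(1)$. Its offline cost is at most $d(1+2/M)+o(1)$. The weighted sum of $d$ over the fast inputs is $(1-2\varepsilon)pq\ln(N/M^4)+o(1)$.

Let $\delta\to0$, then $N\to\infty$, then $M\to\infty$, and finally $\varepsilon\to0$. The ratio of Algorithm 1 is at least

$$\frac{1+pq\,(1+1/p+1/q)}{1+pq}=\Gamma. \qquad\square$$

### D.2 Proof of Theorem 5.2

The Markovian argument of Appendix C.4 applies unchanged, because $(X_{i-1},R_i)$ determines $(X_i,R_i)$.

**Upper bound.** Let $\rho$ be the first $i<n$ with $X_i\le t_{i+1}$, or $n$ if there is none. If $j>\rho$, both $t_\rho$ and $X_\rho$ are at most $t_j$. If $j<\rho$, both are at most $X_j$. Hence $Y_\rho\le2\min_jY_j$.

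By monotonicity of $X$ and $t$, the events $\{\rho>i\}$ and $\{\rho=i\}$ are unions of cells of the matrix at exit $i$. On each cell, the mean of $L_i$ is at most that of $L_{i+1}$ and at most that of $Y_i$. Therefore

$$\mathbb E[L_1]=\mathbb E[L_\rho]+\sum_{i<n}\mathbb E\big[(L_i-L_{i+1})\mathbf 1\{\rho>i\}\big]\le\mathbb E[Y_\rho]\le2\,\mathrm{OPT}.$$

**Lower bound.** Take $\delta$, $h$ and $t_i$ as in Appendix D.1, with $t_n=2$. For each multiple $x$ of $\delta$ in $(0,1]$, include the constant trace $x$ with weight $\delta$. For each exit time $d\in(0,1]$, include a trace of weight $(1-\varepsilon)h$. It shows $4$ before time $d$, then

$$1,\ 1,\ 1-\delta,\ 1-\delta,\ \dots,\ \delta,\ \delta,$$

and then $0$ forever.

We claim that tuning stops exactly when $X_i\le1$, both for the full matrix and for one threshold per exit. Assume this at later exits. Inputs holding $4$ gain by continuing. Among the others, every input loses $h$ by continuing unless it is about to drop.

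At a given exit and a given level $x$, at most one trace is about to drop, and its weighted gain is less than $(1-\varepsilon)h\delta$. It shares the cell $(x,x)$ with the constant trace, whose weighted loss is $h\delta$. Stopping is therefore strictly better on every occupied cell with $X_i\le1$, which proves the claim.

As $\delta\to0$ and then $\varepsilon\to0$, the weighted cost of this policy tends to

$$\int_0^1x\,dx+\int_0^1(s+1)\,ds=2.$$

The weighted offline cost tends to $\int_0^1x\,dx+\int_0^1s\,ds=1$. Both procedures thus have ratio at least $2$. Theorem 4.2 supplies the upper bound $\Gamma$ for one threshold per exit. □
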